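# Nearly Tight Oracle Bounds for Deterministic Eigenvector Cutting Plane Methods in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cutting plane method learns about a semidefinite program from the smallest eigenvalue of the dual slack matrix, a corresponding eigenvector, and the resulting linear constraint. We ask how many calls to this oracle a deterministic method needs in exact arithmetic. The problem has $k$ variables and $n\times n$ matrices, is normalized on the unit ball, has a point whose slack is at least $\epsilon I$, and is to be solved to accuracy $\epsilon$. Let $\nu=\min\{k,n\}\ge2$, and let $\epsilon$ be at most a fixed negative power of $\nu$. We show that $\Omega(\min\{k\log(1/\epsilon)/\log\nu,\,kn,\,n^2\})$ calls are necessary and that $O(\min\{k\log(1/\epsilon)/\log(2+k/n),\,kn,\,n^2\})$ calls are sufficient. The bounds differ by a factor $O(\log\nu)$, and they match when $k\ge n^{1+\delta}$ for a fixed $\delta>0$.

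**Keywords:** Semidefinite programming, cutting plane methods, oracle complexity, lower bounds.

## 1 Introduction

Cutting plane methods give one of the standard approaches to semidefinite programming. If the dual slack matrix at a trial point is not positive semidefinite, an eigenvector for its smallest eigenvalue yields a violated linear constraint. This separation oracle can be used in the ellipsoid algorithm (Grötschel et al. [6]), in the volumetric algorithm of Vaidya [17], or in the faster algorithm of Lee, Sidford and Wong [10]. See Jiang et al. [8] for a comparison with interior point methods.

Krishnan and Mitchell [9] analyzed this approach for a problem with $k$ variables and matrices of order $n$. Their estimate uses $O(k\log(1/\epsilon))$ oracle calls, a number they describe as optimal on the strength of the lower bound of Nemirovskii and Yudin [14]. That bound concerns general convex sets, and its proof introduces a new linear inequality at each call. When the inequalities are written as a diagonal matrix of order $n$, the construction ends after $n$ calls. Lower bounds for quadratic problems and linear systems [2, 3, 14] are likewise at most linear in the dimension. We know of no earlier lower bound for the eigenvector oracle that exceeds a constant multiple of $n$. In particular, when $k$ is comparable with $n$, the case emphasized in [9], these arguments do not show that the number of calls must grow with the number of digits required.

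In this paper, we determine the number of calls up to a logarithmic factor, for deterministic methods and polynomially small $\epsilon$. The model and the main theorem are given in §2. We show in §3 that $O(\min\{kn,n^2\})$ calls give an exact solution. In §4 we describe a center of gravity method that needs only $O(k\log(1/\epsilon)/\log(2+k/n))$ calls. Thus, the general bound can be improved for semidefinite programs in two ways.

The rest of the paper shows that little further improvement is possible. In §5 we find hard linear systems in every subspace of matrices of small codimension. In §6 we attach a sequence of these systems to a common identity block, using the subspaces to keep the earlier eigenvectors exactly unchanged. On average, each row of the slack matrix then costs the method $\Omega(\min\{k,n\})$ calls. The bounds are assembled in §7.

Our results count oracle calls, and we make no claim that the methods of §3 and §4 are efficient in other respects. The lower bound is for the minimum eigenvector oracle used in the complexity analysis of [9]. It does not cover randomized methods, oracles that return cuts for several eigenvalues at once, or methods that read the data matrices directly.

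**Notation:** The Euclidean norm of a vector is $|x|$. The spectral and Frobenius norms of a matrix are $\|X\|$ and $\|X\|_F$, the Frobenius inner product is $X\bullet Z$, and $\sigma_i(X)$ is the $i$th largest singular value. Distances and orthogonal complements in spaces of matrices use the Frobenius norm unless stated otherwise. A *pencil* is an affine map from $\mathbb R^k$ to the real symmetric matrices.

## 2 An oracle formulation for semidefinite programming

Consider the problem

$$\begin{array}{ll}\max & b^Ty\\ \text{subject to} & S(y):=C-\sum_{i=1}^k y_iA_i\succeq0 \qquad\qquad (SDD)\\ & |y|\le1,\end{array}$$

where the matrices have order $n$. The vector $b$ and the tolerance $\epsilon\in(0,1/2]$ are known, but the pencil $S$ is not. We work under a normalization and a strict feasibility condition.

**Assumption 1** *We have $|b|\le1$, and $\|S(y)\|\le1$ whenever $|y|\le1$.*

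**Assumption 2** *The set $Y_\epsilon=\{y:|y|\le1,\ S(y)\succeq\epsilon I\}$ is nonempty.*

Let $v_\epsilon$ be the maximum of $b^Ty$ over $Y_\epsilon$. An *$\epsilon$-solution* is a feasible point of $(SDD)$ with $b^Ty\ge v_\epsilon-\epsilon$.

A *call* to the oracle at a query point $\bar y\in\mathbb R^k$ reports $\lambda_{\min}(S(\bar y))$ and its eigenspace. The method selects a unit vector $d$ in this eigenspace and receives all the coefficients of the *cut*

$$\ell(y)=d^TS(y)d.$$

A *method* makes each of its choices as a Borel function of the preceding answers. There is no other restriction on its computations. Let $N(k,n,\epsilon)$ be the smallest worst case number of calls with which a method finds an $\epsilon$-solution under assumptions 1 and 2.

**Theorem 1** *There are absolute constants $c_0,c_1>0$ such that, if $\nu=\min\{k,n\}\ge2$ and $0<\epsilon\le\nu^{-c_1}$, then*

$$c_0\min\left\{\frac{k\log(1/\epsilon)}{\log\nu},\,kn,\,n^2\right\}\le N(k,n,\epsilon)\le c_1\min\left\{\frac{k\log(1/\epsilon)}{\log(2+k/n)},\,kn,\,n^2\right\}.$$

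*The lower bound holds even when $b=0$.*

## 3 A finite set of cuts

Every call gives linear equations satisfied by the unknown pencil. A suitable choice of query forces these equations to be new.

**Theorem 2** *Under assumptions 1 and 2, an optimal solution of $(SDD)$ can be found with at most $1+\min\{(k+1)n,\,n(n+1)/2\}$ calls.*

**Proof:** Suppose the earlier queries $y_i$ gave eigenvalues $\lambda_i$, vectors $d_i$ and cuts $\ell_i$. Call a pencil $S'$ *consistent* if it satisfies assumption 1 and

$$S'(y_i)d_i=\lambda_id_i,\qquad d_i^TS'(\cdot)d_i=\ell_i\qquad\text{for all } i.$$

Maximize $b^Ty$ over the compact set of pairs $(S',y)$ with $S'$ consistent, $|y|\le1$ and $S'(y)\succeq0$. Break ties lexicographically, and query the maximizer $y$. Since $S$ is consistent, $y$ is optimal for $(SDD)$ if it is feasible.

Otherwise the new vector $d$ satisfies $d^T(S-S')(y)d<0$. The cut equations then show that $dd^T$ is not in the span of the matrices $d_id_i^T$. Further, $(S-S')(y)d$ is a linear function of $(1,y)\otimes d$, and this function vanishes at every $(1,y_i)\otimes d_i$. So $(1,y)\otimes d$ is not in the span of the earlier tensors. The two spans lie in spaces of dimensions $n(n+1)/2$ and $(k+1)n$, and each infeasible query enlarges both. $\square$

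## 4 A weighted center of gravity method

The ordinary center of gravity method gives equal weight to all points that satisfy the cuts. We instead weight a point by the largest determinant that its slack matrix could have. Given the stored vectors $d_i$ and cuts $\ell_i$, define

$$\mathcal X(y)=\{X:0\preceq X\preceq I,\ d_i^TXd_i=\ell_i(y)\text{ for all }i\}.$$

For an objective level $\gamma$ and an exponent $\beta\ge2$, let

$$f(y)=(b^Ty-\gamma)^\beta\max_{X\in\mathcal X(y)}(\det X)^\beta$$

if $|y|\le1$, $b^Ty>\gamma$ and $\mathcal X(y)\ne\emptyset$, and let $f(y)=0$ otherwise. This function is log-concave, being a partial maximum of a log-concave function. Let $\omega$ denote the volume of the unit ball. The method is as follows.

1. **Initialize:** Set $\gamma=-2$, with no stored cuts.
2. **Test:** If $\int f<(\epsilon/4)^k(\epsilon/2)^{\beta(n+1)}\omega$, stop and return the last recorded point.
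3. **Call the oracle** at the barycenter $\bar y$ of $f$.
4. **Update:** If $\bar y$ is feasible, record it and set $\gamma=b^T\bar y$. Otherwise store $d$ and its cut. Return to step 2.

We show that each call reduces $\int f$ by a factor of order $\beta^{1/3}$. The proof uses the Prékopa–Leindler inequality [16]: if nonnegative measurable functions satisfy $f(\frac{y+y'}2)\ge\sqrt{g(y)h(y')}$ for all $y,y'$, then $\int f\ge(\int g\int h)^{1/2}$. The idea of deriving concentration from this inequality is due to Maurey [12]. We also use the theorem of Fradelizi [5] that a log-concave density on $\mathbb R$ is everywhere at most $e$ times its value at the mean.

**Lemma 1** *Let $f$ be log-concave, with compact support, positive integral and barycenter $\bar y$. Let $\ell$ be affine with $\ell(\bar y)\le0$, and let $\beta\ge2$. Suppose that $g$ is measurable, $0\le g\le f$, $g=0$ where $\ell\le0$, and*

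$$f\Big(\frac{y+y'}2\Big)\ge\sqrt{g(y)g(y')}\left(\frac{\ell(y)+\ell(y')}{2\sqrt{\ell(y)\ell(y')}}\right)^{\beta}\tag{1}$$

*whenever $g(y),g(y')>0$. Then $\int g\le64\beta^{-1/3}\int f$.*

**Proof:** We may assume $\int g>0$, so $\ell$ is not constant. Let $0<s_1\le s_2$ be the lower and upper quartiles of $\ell$ under the density proportional to $g$. Put $\delta=\beta^{-1/3}$.

Suppose $s_2\le(1+\delta)s_1$. Under the density proportional to $f$, the variable $\ell$ has a log-concave density $\varphi$ with nonpositive mean. For $s>0$, Fradelizi's theorem and log-concavity give $\varphi\ge\varphi(s)/e$ on $[0,s]$. Hence $\varphi(s)\le e/s$, and

$$\tfrac12\int g\le\int_{s_1\le\ell\le s_2}f\le e\delta\int f.$$

Now suppose $s_2>(1+\delta)s_1$. If $\ell(y)\le s_1$ and $\ell(y')\ge s_2$, the last factor in (1) is at least $(1+\delta^2/8)^{\beta/2}\ge\beta^{1/3}/16$. Applying the Prékopa–Leindler inequality to the restrictions of $g$ to these two halfspaces gives $\int f\ge\frac{\beta^{1/3}}{16}\cdot\frac14\int g$. $\square$

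**Theorem 3** *For $0<\epsilon\le1/2$, we have $N(k,n,\epsilon)=O(k\log(1/\epsilon)/\log(2+k/n))$.*

**Proof:** Let $g$ be the weight after step 4. If $\bar y$ is feasible, take $\ell(y)=b^T(y-\bar y)$. Since $b^Ty-\gamma\ge\ell(y)$ for the old value of $\gamma$, the hypotheses of lemma 1 follow from the log-concavity of the determinant factor.

If $\bar y$ is infeasible, let $\ell$ be the new cut. Then $g\le f$, and $g=0$ where $\ell\le0$. Let $X$ and $X'$ attain the maxima in $g(y)>0$ and $g(y')>0$. Their average lies in $\mathcal X((y+y')/2)$. In an orthonormal basis beginning with $d$, the determinant of $X$ is $\ell(y)$ times the determinant of a Schur complement. The Schur complement is matrix concave, and $\log\det$ is increasing and concave. Therefore

$$\det\frac{X+X'}2\ge\frac{\ell(y)+\ell(y')}2\sqrt{\frac{\det X}{\ell(y)}\,\frac{\det X'}{\ell(y')}}.$$

Together with the log-concavity of the objective factor, this gives (1). So lemma 1 applies to every call.

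Let $y^\circ\in Y_\epsilon$ attain $v_\epsilon$. On the ball with center $(1-\epsilon/4)y^\circ$ and radius $\epsilon/4$, we have

$$S(y)\succeq(\epsilon/2)I,\qquad S(y)\in\mathcal X(y),\qquad b^Ty\ge v_\epsilon-\epsilon/2.$$

Thus the method cannot stop while $\gamma\le v_\epsilon-\epsilon$, and it returns an $\epsilon$-solution when it does stop.

Initially $\int f\le3^\beta\omega$. If $k/n\ge2^{21}$, take $\beta=k/n$. Then $64\beta^{-1/3}\le\beta^{-1/21}$, so the number of calls is $O((k+\beta n)\log(1/\epsilon)/\log\beta)$, as required.

If $k/n<2^{21}$, use the ordinary center of gravity method. By Grünbaum's theorem [7], each call removes at least a fraction $1/e$ of the volume. The same small ball shows that $O(k\log(1/\epsilon))$ calls suffice. $\square$

## 5 Hard linear systems in a subspace of matrices

A *product method* examines an unknown matrix $B$ in rounds. In each round it chooses $x$ and sees $Bx$, and then chooses $u$ and sees $B^Tu$. Its choices are Borel functions of the earlier answers. Put $\eta=2^{-20}$.

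**Theorem 4** *Let $\kappa$ exceed a sufficiently large absolute constant, let $M\ge3\kappa$, and let $\mathcal L$ be a subspace of $\mathbb R^{M\times\kappa}$ of codimension at most $\eta\kappa^2$. There is a vector $a$, with $1/2\le|a|\le2$, that has the following property. For every product method with at most $\eta\kappa$ rounds, there are $B\in\mathcal L$ and $x^*$ such that*

$$\|B\|\le\kappa^{63},\qquad|x^*|\le\kappa,\qquad a^Tx^*=1,\qquad|Bx^*|\le\kappa^{-6},\tag{2}$$

*while every vector $x$ chosen by the method on $B$ satisfies*

$$|a^Tx|\le|Bx|+\kappa^{-7}|x|.\tag{3}$$

In other words, the system $Bx=0$, $a^Tx=1$ has an approximate solution that the method does not find. Without the subspace restriction, lower bounds of this type are known; see Braverman et al. [2]. We use the fact that a few products cannot reveal the determinant of a random orthogonal matrix, because a reflection changes the determinant without changing the products. This idea appears in the quantum lower bounds of Augustino et al. [1]. The work here lies in carrying it out inside an arbitrary $\mathcal L$.

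Throughout this section,

$$r=\lfloor\kappa/4096\rfloor,\qquad m=16r,\qquad\theta=\kappa^{-20}.$$

Split the rows into a first block of $2\kappa$ rows, a second block of $m$ rows, and the remainder. Let $\mathcal L_1\subseteq\mathbb R^{2\kappa\times\kappa}$ and $\mathcal L_2\subseteq\mathbb R^{m\times\kappa}$ consist of the members of $\mathcal L$ supported on the first and second blocks, respectively. Each has codimension at most $\eta\kappa^2$. Define the cone

$$\mathcal M=\mathcal L_2^\perp+\{H\in\mathbb R^{m\times\kappa}:\operatorname{rank}H\le3\eta\kappa\}.$$

### 5.1 Restricting to a random subspace

We first choose $m$ directions so that a matrix in $\mathcal M$ whose rows nearly lie in their span must nearly have low rank.

**Lemma 2** *There is a matrix $J\in\mathbb R^{\kappa\times m}$, with all singular values in $[1/2,2]$, such that every $E\in\mathbb R^{m\times m}$ satisfies*

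$$\sigma_r(E)\le\theta\|E\|_F+\theta^{-2}\operatorname{dist}(EJ^T,\mathcal M).\tag{4}$$

**Proof:** Give $J$ independent normal entries with mean zero and variance $1/\kappa$. Since $m\le\kappa/256$, the condition on the singular values holds with probability at least $1/2$ [18]. If it holds and (4) fails, then there are $E$ and $H\in\mathcal M$ with

$$\|E\|_F=1,\qquad\sigma_r(E)>\theta,\qquad\|H\|_F\le3,\qquad\|EJ^T-H\|_F\le\theta^2.$$

The set of $E$ satisfying the first two conditions contains a $\theta^2$-net of size at most $(3\theta^{-2})^{m^2}\le\theta^{-3m^2}$.

The entries of $H\in\mathcal M$ are polynomials of degree at most two in $p\le7\eta\kappa^2$ parameters. We use the following form of Warren's theorem: $s$ polynomials of degree at most two in $p$ variables, with $s\ge p\ge2$, have at most $(100s/p)^p$ sign patterns [11, Theorem 6.2.1]. Compare each entry of $H$ with each multiple of $\theta^2/\kappa$ in $[-3,3]$. This requires $s\le7\kappa^3\theta^{-2}$ polynomials. Two matrices of norm at most 3 with the same sign pattern are within distance $\theta^2$. So the possible $H$ have a $\theta^2$-net of size at most $\theta^{-3p}$.

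Some pair from the two nets must satisfy $\|EJ^T-H\|_F\le4\theta^2$. Fix a pair, and let $v_1,\dots,v_r$ be the first $r$ right singular vectors of $E$. The inequality confines each of the $r\kappa$ independent entries of $Jv_1,\dots,Jv_r$ to a fixed interval of length $8\theta$. Its probability is at most $(4\theta\sqrt\kappa)^{r\kappa}\le\theta^{r\kappa/2}$. Our parameters satisfy $m^2+p\le r\kappa/8$, so the union over all pairs has probability at most $\theta^{r\kappa/8}<1/2$. $\square$

### 5.2 Extending a prescribed matrix

Fix $J$ as in lemma 2. The next lemma shows that $\Delta J$ can be prescribed approximately, apart from a few rows and columns, even when $\Delta$ is subject to many constraints. Its proof is a quantitative version of the observation of Flanders [4] that the members of a space of low rank matrices share a large zero block.

**Lemma 3** *Let $\mathcal K\subseteq\mathbb R^{m\times\kappa}$ be a subspace with $\mathcal K^\perp\subseteq\mathcal M$. There are subspaces $U,Y\subseteq\mathbb R^m$ of dimension $4r$ with the following property. For each $Z\in\mathbb R^{m\times m}$ with $ZY=0$ and $Z^TU=0$, there is $\Delta\in\mathcal K$, depending linearly on $Z$, such that*

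$$\|\Delta\|_F\le\kappa\theta^{-2}\|Z\|_F,\qquad\|\Delta J-Z\|_F\le\kappa\theta\|Z\|_F.\tag{5}$$

**Proof:** Let $\Pi$ be the orthogonal projection onto $\mathcal K$. Define

$$\mathcal T(E)=(\theta E,\ \theta^{-2}\Pi(EJ^T)),\qquad q(E)=2\|\mathcal T(E)\|_F^2.$$

From (4), $\sigma_r(E)^2\le q(E)$. Extend $q$ to complex matrices by $q(E)=q(\operatorname{Re}E)+q(\operatorname{Im}E)$. Since $\sigma_{2r}(E)\le\sigma_r(\operatorname{Re}E)+\sigma_r(\operatorname{Im}E)$, we then have $\sigma_{2r}(E)^2\le2q(E)$.

The form $q$ is positive definite, so the function

$$\Psi(E)=\log\det(I+E^*E)-q(E)$$

has a maximizer $E_0$ over the complex matrices. Write its singular value decomposition as $E_0=\sum_i\sigma_iu_iv_i^*$. Differentiating along the ray through $E_0$ gives $q(E_0)=\sum_i\sigma_i^2/(1+\sigma_i^2)\le m$. Hence $\sigma_i^2\le2m$ for $i\ge2r$.

For any $X$, the Laplacian of $\Psi(E_0+zX)$ with respect to $z\in\mathbb C$ is nonpositive at zero. This says that

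$$q(X)\ge\operatorname{tr}\big((I+E_0^*E_0)^{-1}X^*(I+E_0E_0^*)^{-1}X\big)=\sum_{i,j}\frac{|u_i^*Xv_j|^2}{(1+\sigma_i^2)(1+\sigma_j^2)}.$$

Consequently $\sum_{i,j>2r}|u_i^*Xv_j|^2\le9m^2q(X)$.

Choose $U$ and $Y$ to contain the real and imaginary parts of $u_1,\dots,u_{2r}$ and of $v_1,\dots,v_{2r}$, respectively. For $Z$ as in the statement and every real $X$, we obtain

$$|Z\bullet X|\le3m\|Z\|_F\sqrt{q(X)}\le\kappa\|Z\|_F\|\mathcal T(X)\|_F.$$

It follows that $Z$ is the image under the adjoint of $\mathcal T$ of a pair $(Z',\Delta')$ of norm at most $\kappa\|Z\|_F$, with $\Delta'\in\mathcal K$. That is, $Z=\theta Z'+\theta^{-2}\Delta'J$. Take the pair of least norm, which is linear in $Z$, and put $\Delta=\theta^{-2}\Delta'$. $\square$

### 5.3 Hiding a null vector

**Proof of theorem 4:** We construct a random $B\in\mathcal L$ that works with positive probability.

*The first block.* Let $B_1$ be an extreme point of $\{X\in\mathcal L_1:XJ=0,\ \|X\|\le1\}$. Decompose $\mathbb R^\kappa$ orthogonally as $\operatorname{range}(J)\oplus V_0\oplus V_1$, where $V_1$ is the right singular subspace of $B_1$ for the singular value one.

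We bound $\dim V_0$ by counting perturbations, as in Pataki [15]. The matrices that vanish on $V_0^\perp$ and have range orthogonal to $B_1V_1$ form a space of dimension at least $\kappa\dim V_0$. Adding a small multiple of one of them to $B_1$, with either sign, keeps the norm at most one. By extremality, this space meets $\mathcal L_1$ only in zero. Hence $\dim V_0\le\eta\kappa$.

*The second block.* Let $\mathcal K_0=\{X\in\mathcal L_2:XV_0=0\}$, so that $\mathcal K_0^\perp\subseteq\mathcal M$. Apply lemma 3, and put $h=12r$. Let the columns of $P,R\in\mathbb R^{m\times h}$ be orthonormal bases for $U^\perp$ and $Y^\perp$. For $Z\in\mathbb R^{h\times h}$, let $\mathcal E(Z)\in\mathcal K_0$ be the matrix that the lemma associates with $PZR^T$.

Give $\mathcal K_0$ the Euclidean norm

$$\|X\|_J^2=\theta^6\|X\|_F^2+\theta^{-1}\|XJ\|_F^2.$$

Let $G$ be a standard Gaussian element of $\mathcal K_0$ for this norm. Let $Q$ be an independent Haar distributed orthogonal matrix of order $h$. Set

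$$B_2=\mathcal E(I-Q)+G,\qquad B=\begin{bmatrix}4\kappa^{62}B_1\\2\kappa B_2\\0\end{bmatrix},\qquad a^T=e_1^TR^TJ^+,$$

where $J^+$ is the pseudoinverse. Then $B\in\mathcal L$ and $1/2\le|a|\le2$, and $a$ does not depend on the method.

Let $\mathcal G$ be the event $\|G\|_J\le\kappa$. By Markov's inequality it fails with probability at most $m/\kappa\le1/256$. On $\mathcal G$, (5) gives

$$\|B_2\|\le2\kappa^{61},\qquad\|B_2J-P(I-Q)R^T\|\le2\kappa^{-9},\tag{6}$$

and so $\|B\|\le\kappa^{63}$. Let $\mathcal F$ be the event that the method chooses a vector violating (3).

*When $\det Q=1$.* The eigenvalue angles of a Haar element of $SO(h)$, with $h$ even, have intensity at most $h/\pi$ on $[0,\pi]$ [13, Chapter 3]. Therefore $\sigma_h(I-Q)\ge1/\kappa$, except with conditional probability at most $h/(2\kappa)\le1/256$.

Suppose that this inequality and $\mathcal G$ hold. Write any $x$ as $Jx'+x_0+x_1$, with $x'=J^+x$ and $x_i\in V_i$. We have $|x'|\le2|x|$, $B_2x_0=0$ and $|x_1|\le|B_1x|$. By (6),

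$$|a^Tx|\le\kappa|P(I-Q)R^Tx'|\le\kappa|B_2x|+2\kappa^{62}|B_1x|+4\kappa^{-8}|x|.$$

Thus every $x$ satisfies (3). Since $\det Q=1$ with probability $1/2$,

$$\Pr(\mathcal F,\ \det Q=1)\le1/256.\tag{7}$$

*When $\det Q=-1$.* As $h$ is even, $Q$ has the eigenvalue one. Choose $\xi$ uniformly among its unit fixed vectors. By conjugation invariance, $\xi$ is uniform on the sphere, so $|\xi_1|\ge2/\kappa$ with conditional probability at least $1/2$. If this and $\mathcal G$ hold, then (6) and $B_1J=0$ show that $x^*=JR\xi/\xi_1$ satisfies (2).

*Comparing the two cases.* Let $\tau$ be the transcript of the method. Let $\mathcal K_\tau\subseteq\mathcal K_0$ consist of the changes to $B_2$ that leave all the products in $\tau$ unchanged. The conditions from $V_0$, from the right products and from the left products each contribute rank at most $\eta\kappa$. Hence $\mathcal K_\tau^\perp\subseteq\mathcal M$.

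Let $\Pi_\tau$ project $\mathcal K_0$ onto the complement of $\mathcal K_\tau$, orthogonally for $\|\cdot\|_J$. The transcript determines $\Pi_\tau B_2$. Orthonormalize the measured linear functionals in the order in which they occur. Given $Q$ and the earlier values, each new value is normal with variance one, and its mean is the value of the functional at $\mathcal E(I-Q)$. So the law of $\tau$ given $Q$, relative to its law when $B_2=G$, has density

$$\Lambda(Q,\tau)=\exp\Big(\tfrac12\|\Pi_\tau B_2\|_J^2-\tfrac12\|\Pi_\tau(B_2-\mathcal E(I-Q))\|_J^2\Big).\tag{8}$$

Fix $\tau$, and let the columns of $U_\tau$ and $Y_\tau$ be bases for the subspaces that lemma 3 gives for $\mathcal K_\tau$. Since $8r<h$, there is a unit vector $g$ orthogonal to the columns of $R^TY_\tau$ and $Q^TP^TU_\tau$. Choose $g$ as a function of these two matrices. All these selections can be made semialgebraically, so they are measurable. Put

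$$Q'=Q(I-2gg^T).$$

This operation leaves $Q^TP^TU_\tau$ unchanged, so it is an involution. It reverses the determinant. It also preserves Haar measure, because the conditional law of $Q$ given $Q^TP^TU_\tau$ is invariant under right multiplication by the reflection.

The matrix $P(Q-Q')R^T=2(PQg)(Rg)^T$ has Frobenius norm 2 and satisfies the conditions of lemma 3 for $\mathcal K_\tau$. Let $\Delta\in\mathcal K_\tau$ be its extension. Applying (5) to both extensions gives

$$\|\Pi_\tau\mathcal E(Q-Q')\|_J^2\le\|\mathcal E(Q-Q')-\Delta\|_J^2\le16\kappa^2(\theta^2+\theta)\le\kappa^{-4}.$$

On $\mathcal G$, the second norm in (8) is at most $\kappa$. Whenever that is so, the last display gives $\Lambda(Q,\tau)\le2\Lambda(Q',\tau)$. The event $\mathcal F$ depends only on $\tau$. Integrating over $Q$ and then $\tau$, and using (7), we obtain

$$\Pr(\mathcal F,\ \mathcal G,\ \det Q=-1)\le2\Pr(\mathcal F,\ \det Q=1)\le2/256.$$

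Thus (2) holds and $\mathcal F$ fails with probability at least $1/4-3/256>0$. $\square$

## 6 Hard semidefinite programs

### 6.1 Combining hard problems

In this section, a method that stops is taken to query its output from then on. We also extend methods arbitrarily to answers on which they were undefined.

**Definition 1** *For a given $k$, the triple $(n,T,\epsilon)$ is* hard *if every method has a pencil $S$ of order $n$ such that*

*(H1) $\|S(y)\|\le(1+|y|)/2$ for all $y$;*

*(H2) $S(y^*)\succeq\epsilon I$ for some $y^*$ with $|y^*|\le1-\epsilon$;*

*(H3) $\lambda_{\min}(S(y))\le-\epsilon(1+|y|)$ at each of the first $T$ queries.*

If one summand of a direct sum is known, a call for the sum can be simulated with one call for the other summand. We may therefore append a block $\frac12I$, and we may also add unused variables. So a hard triple gives $N(k',n',\epsilon')\ge T$ for all $k'\ge k$, $n'\ge n$ and $\epsilon'\le\epsilon$, with $b=0$.

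Hard problems can be nested at decreasing scales, as in [14].

**Lemma 4** *If $(n_1,T_1,\epsilon_1)$ and $(n_2,T_2,\epsilon_2)$ are hard, then so is $(n_1+n_2,\,T_1+T_2,\,\epsilon_1^2\epsilon_2/4)$.*

**Proof:** Choose $S_1$ and $y_1^*$ against the given method applied to $S_1\oplus0$. After $T_1$ calls, continue the method on

$$S(y)=S_1(y)\oplus\frac{\epsilon_1^2}2S_2\Big(\frac{y-y_1^*}{\epsilon_1}\Big).$$

This defines a method for $S_2$, against which we choose $S_2$ and $y_2^*$. The second summand has norm at most $\epsilon_1(1+|y|)/2$. Hence (H1) holds and the first $T_1$ answers are unchanged.

For the later queries, (H3) follows from $1+|y-y_1^*|/\epsilon_1\ge(1+|y|)/2$. Finally, (H1) implies that $S_1$ has Lipschitz constant at most $1/2$. So (H2) holds at $y^*=y_1^*+\epsilon_1y_2^*$. $\square$

Direct sums share no rows. The main construction, which does share them, gives the following result.

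**Theorem 5** *There are absolute constants $c_2\in(0,1)$ and $k_0$ with the following property. If $k\ge k_0$, $n\le k$, and $L$ is an integer with $1\le L\le c_2n^2/k$, then $(n,\,L\lfloor\eta k/2\rfloor,\,k^{-900L})$ is hard.*

We prove it in the rest of this section, taking $k$ to be sufficiently large.

### 6.2 The construction

Fix a method. Put

$$K=10^4,\quad n_0=\lfloor n/2\rfloor,\quad p=\lceil Kk/n_0\rceil,\quad M=n_0p,\quad\rho_j=k^{-70j},\quad w_j=\rho_j^3.$$

Then $p\le6Kk/n$ and $Kk\le M\le k^2$. We identify $\mathbb R^M$ with $\mathbb R^{n_0\times p}$. For a subspace $\mathcal C\subseteq\mathbb R^{n_0\times k}$, let $\mathcal C^p$ denote the $M\times k$ matrices made of $p$ blocks from $\mathcal C$.

There are $L$ stages. The pencil $S^j$ after stage $j$ is the direct sum of a *main block* and $j$ *small blocks*,

$$\begin{bmatrix}I_{n_0}&w_1F_1(y)&\cdots&w_jF_j(y)\\w_1F_1(y)^T&w_1^2I_{2p}&&\\\vdots&&\ddots&\\w_jF_j(y)^T&&&w_j^2I_{2p}\end{bmatrix},\qquad\begin{bmatrix}I&w_iH_i(y)\\w_iH_i(y)^T&w_{L+1}^2I\end{bmatrix}\quad(i\le j),$$

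padded with zeros to order $n$. The affine maps $F_i$ and $H_i$ are defined below. For $\mu>0$, write

$$\Theta_i=\sqrt{(1+\mu)(1+\mu/w_i^2)},\qquad\Gamma_j=\sum_{i\le j}\Theta_i^{-2}F_i(y)F_i(y)^T.$$

By Schur complements, $S^j(y)+\mu I\succeq0$ if and only if

$$\Gamma_j\preceq I\qquad\text{and}\qquad w_i^2\|H_i(y)\|^2\le(1+\mu)(w_{L+1}^2+\mu)\quad(i\le j).\tag{9}$$

We maintain a center $z_j$, starting from $z_1=0$, and an orthonormal set of *pinned* vectors, initially empty. The center never moves along a vector that has been pinned. Each past query $y$ has an associated subspace $W(y)\subseteq\mathbb R^{n_0}$. Stage $j$ consists of the following steps.

1. **Protect the earlier answers:** Let $\mathcal C_j$ be the space of $X\in\mathbb R^{n_0\times k}$ such that $Xz_i=0$ for $i\le j$ and $Xy\perp W(y)$ for every earlier query $y$.

2. **Pin directions with little freedom:** Let $X$ be a standard Gaussian element of $\mathcal C_j$. As long as some unit vector $v$ orthogonal to the pinned vectors has $\mathbb E|Xv|^2<n_0/2$, pin it. Then let $V_j$ be the orthogonal complement of the pinned vectors.

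3. **Choose a well conditioned map:** Take $G_j\in\mathcal C_j^p$ with $\|G_j\|\le4$ and $|G_jx|\ge|x|$ for $x\in V_j$.

4. **Set up the linear system:** Let $\mathcal L$ consist of the members of $\mathcal C_j^p$ that vanish on $V_j^\perp$, regarded as maps on $V_j$. Let $a_j\in V_j$ be the vector given by theorem 4. With $x=(y-z_j)/\rho_j$, and with $B_j\in\mathcal L$ still to be chosen, put
$$F_j(y)=[\,k^3B_jx,\ \ k^{-3}G_jx\,]\in\mathbb R^{n_0\times2p}.$$
The entries of $H_j(y)$ are $k^3(a_j^Tx-1)$ and the numbers $k^3v^Tx$ for the vectors $v$ pinned in step 2 of this stage. Arrange them in the smallest possible square matrix, filled out with zeros.

5. **Run the method:** Continue it for $\lfloor\eta k/2\rfloor$ calls on $S^j/4$. One product with $B_j$ determines $S^j(y)$, and so its eigenspace. Once $d$ is selected, one product with $B_j^T$ determines the cut. This is a product method on $V_j$, so theorem 4 supplies $B_j$ and $x_j^*\in V_j$.

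6. **Move the center:** Put $z_{j+1}=z_j+\rho_jx_j^*$, and then pin $a_j/|a_j|$. For each query $y$ of this stage, take $\mu=-\lambda_{\min}(S^j(y))$. Let $W(y)$ be spanned by the eigenvectors of $\Gamma_j$ with eigenvalue greater than $1/2$.

We show in §6.3 that $\mu>0$ and $\dim W(y)\le6p$ in step 6, using only the stages up to $j$. The next lemma therefore applies inductively.

**Lemma 5** *If $c_2$ is sufficiently small and $\dim W(y)\le6p$ for all earlier queries, then stage $j$ can be carried out, $\dim V_j\ge k/2$, and the blocks have total order at most $n$.*

**Proof:** The spaces $\mathcal C_j$ decrease with $j$. Their codimension is at most

$$D=n_0L+6pkL\le42Kc_2kn.$$

For a standard Gaussian $X\in\mathcal C_j$, the numbers $n_0-\mathbb E|Xv|^2$ are nonnegative for unit vectors $v$. Their sum over an orthonormal basis is the codimension of $\mathcal C_j$. Also, $\mathbb E|Xv|^2$ can only decrease with $j$. So step 2 pins at most $2D/n_0$ vectors over all the stages so far. Step 6 pins at most $L\le c_2k$ vectors.

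For small $c_2$, the total is at most $k/2$, and $pD\le\eta k^2/4$. Since $\mathcal L$ has codimension at most $pD$, theorem 4 applies with $\kappa=\dim V_j\ge k/2$.

For step 3, form $G$ from $p$ independent standard Gaussian elements of $\mathcal C_j$. For a unit vector $x$, the covariance of $Gx$ is at most $I_M$. Its trace is at least $M/2$ if $x\in V_j$. By Gaussian concentration [18], $|Gx|$ is within $\sqrt M/10$ of its root mean square, except with probability $2e^{-M/800}$. Take a union bound over $\frac1{10}$-nets of the unit spheres of $\mathbb R^k$ and $V_j$, each of size at most $21^k$. With positive probability, $\|G\|\le\frac54\sqrt M$ and $|Gx|\ge\frac13\sqrt M|x|$ on $V_j$. Put $G_j=3G/\sqrt M$.

Finally, if stage $i$ pins $r_i\ge1$ vectors, its small block has order at most $4\sqrt{r_i}$. Since $\sum_ir_i\le k$, the total order is at most

$$n_0+2pL+4\sqrt{kL}\le(\tfrac12+12Kc_2+4\sqrt{c_2})\,n\le n.\qquad\square$$

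### 6.3 Estimates at a query point

From (2), $|z_i-z_j|\le2k\rho_j$ for $i\ge j$. Each entry of a matrix $H_j$ belongs to a pinned vector. It vanishes at the center that is current when this vector is pinned, and at all later centers. We also have

$$\max\{\|F_j(y)\|,\|H_j(y)\|\}\le k^{67}(1+|y-z_j|/\rho_j).\tag{10}$$

The map $F_j$ has Lipschitz constant at most $k^{67}/\rho_j$, and (2) gives $\|F_j(z_{j+1})\|\le5k^{-2}$. Hence

$$\|F_j(y)\|\le1/k\qquad\text{if }|y-z_{j+1}|\le3k\rho_{j+1}.\tag{11}$$

The first estimate locates a point in terms of its smallest eigenvalue.

**Lemma 6** *If $\mu>0$ and $S^j(y)+\mu I\succeq0$, then $|y-z_i|\le2k^4\rho_i\Theta_i$ for all $i\le j$. If $y$ is a query of stage $j$, then $\lambda_{\min}(S^j(y))<-w_j^2$.*

**Proof:** Put $x=(y-z_i)/\rho_i$. By (9), the entries of $F_i(y)$ have absolute value at most $\Theta_i$. As $M\le k^2$,

$$|B_ix|\le k^{-2}\Theta_i,\qquad|G_ix|\le k^4\Theta_i.$$

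The entries of $H_l(y)$, for $l\le i$, have absolute value at most $(w_i/w_l)\Theta_i$. Let $v$ be one of the pinned vectors that span $V_i^\perp$, and suppose it was pinned in stage $l$. Its entry vanishes at $z_i$, so it has absolute value at least $\frac12k^3(\rho_i/\rho_l)|v^Tx|$ at $y$. Since $w_i/\rho_i\le w_l/\rho_l$, we get $|v^Tx|\le2k^{-3}\Theta_i$. Writing $x_\perp$ for the component of $x$ in $V_i^\perp$, step 3 gives

$$|x|\le|G_ix|+5|x_\perp|\le2k^4\Theta_i.$$

Now let $y$ be a query of stage $j$, and take $i=j$. Apply (3) to the component of $x$ in $V_j$. This gives

$$1\le|a_j^Tx-1|+|B_jx|+(2/k)^7|x|\le(k^{-3}+k^{-2}+256k^{-3})\Theta_j\le\Theta_j/k.$$

This is impossible for $\mu=w_j^2$, since then $\Theta_j\le2$. $\square$

The second estimate shows that at most three stages contribute significantly to $\Gamma_j$. This is what limits the cost of protecting an answer, even when the smallest eigenvalue is multiple.

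**Lemma 7** *Let $y$ be a query of stage $j$, let $\mu=-\lambda_{\min}(S^j(y))$, and let $l\ge1$ be the least index with $w_l^2\le\mu$. Then $l\le j$, and*

*(a) for every stage $i>l$, including stages after $j$, both $\|F_i(y)\|$ and $\|H_i(y)\|$ are at most $\Theta_i/k$;*

*(b) for $i\le l-3$, we have $\|F_i(y)\|\le\Theta_i/k$;*

*(c) $\dim W(y)\le6p$.*

**Proof:** Lemma 6 gives $l\le j$. For $i>l$ it also gives $1+|y-z_i|/\rho_i\le3k^4\Theta_l\rho_l/\rho_i$. Since $\mu\ge w_l^2$, we have $\Theta_l\le\sqrt2(w_i/w_l)\Theta_i$. By (10), both norms in (a) are at most $5k^{71}(\rho_i/\rho_l)^2\Theta_i\le\Theta_i/k$.

In (b), $\mu<w_{l-1}^2$, so $\Theta_{l-1}\le2$. Lemma 6 gives $|y-z_{l-1}|\le4k^4\rho_{l-1}\le\rho_{i+1}$. Hence $|y-z_{i+1}|\le3k\rho_{i+1}$. Now use (11) and $\Theta_i\ge1$.

The terms of $\Gamma_j$ with index $l-2$, $l-1$ or $l$ have total rank at most $6p$. The sum of the others has norm at most $L/k^2<1/2$. This proves (c). $\square$

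### 6.4 Preserving the earlier answers

Let $S$ be obtained from $S^L$ by replacing the zero padding with an identity block.

**Lemma 8** *At every query $y$ of stage $j$, the pencils $S$ and $S^j$ have the same smallest eigenvalue and the same corresponding eigenspace. Each vector in this eigenspace gives the same cut for both.*

**Proof:** Let $\mu=-\lambda_{\min}(S^j(y))$, so $\mu>w_j^2$. For $i>j$, lemma 7 gives

$$w_i^2\|H_i(y)\|^2\le(1+\mu)(w_i^2+\mu)/k^2<(1+\mu)\mu.$$

So the later small blocks are positive definite after $\mu I$ is added.

For $i>j$, step 1 makes every column of $F_i(y)$ orthogonal to $W(y)$. Thus $\Gamma_L-\Gamma_j$ vanishes on $W(y)$. By lemma 7, its norm is at most $L/k^2<1/2$. On $W(y)^\perp$, the eigenvalues of $\Gamma_j$ are at most $1/2$. It follows that $\Gamma_L\preceq I$, and that $\Gamma_L$ and $\Gamma_j$ have the same fixed vectors, all of which lie in $W(y)$. In particular, $S(y)+\mu I\succeq0$.

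The null vectors of the main block of $S(y)+\mu I$ are the vectors $(u,v_1,\dots,v_L)$ with

$$\Gamma_Lu=u,\qquad v_i=-\frac{w_i}{w_i^2+\mu}F_i(y)^Tu.$$

Here $v_i=0$ for $i>j$. So $S(y)+\mu I$ and $S^j(y)+\mu I$ have the same nonzero nullspace. It is supported on the coordinates in use at stage $j$, and the two pencils have the same principal submatrix on those coordinates. Hence the cuts agree. $\square$

**Proof of theorem 5:** By lemma 8 and induction on the calls, the first $L\lfloor\eta k/2\rfloor$ queries of the method on $S/4$ are those made in the construction. We check definition 1 for $S/4$, noting that $w_{L+1}^2/4\ge k^{-900L}$.

All the centers have norm at most $1/2$. From (10),

$$\|S(y)\|\le1+\sum_j4k^{67}\rho_j^2(1+|y|)\le2(1+|y|),$$

which gives (H1).

At $y^*=z_{L+1}$, every $H_j$ vanishes. By (11), the matrix $[F_1(y^*),\dots,F_L(y^*)]$ has norm at most $\sqrt L/k\le1/2$. The main block therefore dominates half of its diagonal part. So $S(y^*)\succeq w_{L+1}^2I$, which gives (H2).

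At a query of stage $j$, we have $\mu>w_j^2$ and so $\Theta_j\le2\mu/w_j^2$. By lemma 6, $1+|y|\le2+\Theta_j\le4\mu/w_j^2$. Thus $\mu\ge w_{L+1}^2(1+|y|)$, which gives (H3). $\square$

## 7 The number of oracle calls

We can now combine the preceding results.

**Proof of theorem 1:** The upper bound follows from theorems 2 and 3. For the lower bound, take $c_1\ge2000$, and put

$$t=\frac{\log(1/\epsilon)}{\log\nu}\ge2000,\qquad\nu_0=\max\{k_0,\,1/c_2,\,2/\eta\}.$$

We must show that $N(k,n,\epsilon)=\Omega(\min\{kt,kn,n^2\})$.

Suppose $k\ge n\ge\nu_0$. Use only $k'=\min\{k,\lfloor c_2n^2\rfloor\}$ variables, so that $n\le k'\le n^2$. Apply theorem 5 with

$$L=\min\{\lfloor c_2n^2/k'\rfloor,\ \lfloor t/1800\rfloor\}\ge1.$$

Then $(k')^{-900L}\ge\epsilon$, and the number of calls is $\Omega(k'L)=\Omega(\min\{kt,n^2\})$.

Suppose $n>k\ge\nu_0$. Apply theorem 5 with matrices of order $k$, and combine $q$ copies of the resulting triple, where

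$$L=\min\{\lfloor c_2k\rfloor,\lfloor t/2000\rfloor\},\qquad q=\min\{\lfloor n/k\rfloor,\lfloor t/(2000L)\rfloor\}.$$

Both integers are positive. In each application of lemma 4, take a single copy as the first triple. The final tolerance is at least $(k^{-1800L}/4)^q\ge k^{-2000Lq}\ge\epsilon$. The number of calls is $\Omega(kLq)=\Omega(\min\{kt,kn\})$.

Finally, suppose $\nu<\nu_0$. The triple $(1,1,1/8)$ is hard: given the first query $y_1$, choose a unit vector $v$ with $v^Ty_1=-|y_1|$, and take $S(y)=(v^Ty-1/4)/2$ and $y^*=v/2$. By lemma 4, $(q,q,256^{-q})$ is hard for every $q\ge1$. So

$$N(k,n,\epsilon)\ge\min\{n,\lfloor\log_{256}(1/\epsilon)\rfloor\}\ge1.$$

This is enough, since either $k$ or $n$ is bounded by $\nu_0$. $\square$

The two bounds agree in the following cases.

**Corollary 1** *Assume the hypotheses of theorem 1.*

*(a) If $k\ge n^{1+\delta}$ with $\delta>0$, then $N(k,n,\epsilon)=\Theta(\min\{k\log(1/\epsilon)/\log n,\ n^2\})$, with constants depending only on $\delta$.*

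*(b) If $\log(1/\epsilon)\ge n\log\nu$, then $N(k,n,\epsilon)=\Theta(\min\{kn,n^2\})$.*

Consider also the case $k=n$, with $n^{-n}\le\epsilon\le n^{-c_1}$. Here every deterministic method needs $\Omega(n\log(1/\epsilon)/\log n)$ calls. Krishnan and Mitchell [9, Theorem 6] charge $O(n^3)$ operations for a call and obtain a total of $O(n^4\log(1/\epsilon))$. At that charge per call, no deterministic choice of query points can improve their estimate by more than a factor $O(\log n)$ in this range.

## 8 Conclusions

The results of §3 and §4 show that $k\log(1/\epsilon)$ is not always the optimal order for the number of eigenvector cuts. The number is bounded independently of the accuracy, and a factor $\log(2+k/n)$ can be saved before that bound is reached. For polynomially small $\epsilon$ and $k\ge n^{1+\delta}$, the construction of §6 shows that a deterministic method can gain only a constant factor beyond these two savings.

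A gap of order at most $\log\min\{k,n\}$ remains in other ranges, including $k=n$ at intermediate accuracies. We also do not know whether the lower bound extends to randomized methods, since each stage of our construction is chosen after the earlier queries are known. Another open question is how many calls are needed when the oracle returns a nonpolyhedral cut, of the kind discussed in [9, §8], on the whole negative eigenspace of the slack matrix.

## References

[1] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, and N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020. arXiv:1911.02212.

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

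[4] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37:10–16, 1962.

[5] M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522, 1997.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[8] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song. A faster interior point method for semidefinite programming. In *Foundations of Computer Science*, 2020. arXiv:2009.10217.

[9] K. Krishnan and J. E. Mitchell. Properties of a cutting plane method for semidefinite programming. Manuscript, May 2003.

[10] Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *Foundations of Computer Science*, 2015. arXiv:1508.04874.

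[11] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[12] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

[13] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[14] A. S. Nemirovskii and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. John Wiley, 1983.

[15] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358, 1998.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[17] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
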